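# Short Reasons, Long Causal Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Datta, Garg, Kaynar and Sharma explain an event by its *causal slices*, the minimal subgraphs of a causal network that suffice to produce it. We ask how long such an explanation must be when the modeler is free to choose the intermediate variables. Suppose that a Boolean outcome is always settled by some $k$ of its $n$ inputs. A decision tree then gives a model with slices of size $O(k^2)$. We prove that this is optimal up to a logarithmic factor. There are monotone functions with polynomial-size formulas and $k=O(\sqrt{n\log n})$ for which every acyclic model, however many variables it has, has a context in which all slices have size $\Omega(n)$. We assume that the context enters only through the inputs and that each equation has a circuit of fixed polynomial size. If explanations may cite only relevant inputs, the gap between reasons and explanations can be exponential. The bounds use no complexity assumption, and they hold for every set of equations that entails the outcome. The hard functions are obtained by random choice.

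## 1 Introduction

"Why was this payment blocked?" "Why did the alarm stay silent?" Such questions have two kinds of answer. One gives a *reason*, a few facts that guarantee the outcome whatever else is the case. Reasons appear in the covering-law account of explanation [Hempel and Oppenheim, 1948], in the NESS test of tort law [Wright, 1985], and in explainable AI [Darwiche and Hirth, 2020]. The other kind says how the facts produced the outcome, and so describes its causal history [Lewis, 1986].

Datta *et al.* [2016] made the second kind of answer precise in the structural equations model [Pearl, 2000]. They define a causal slice as a minimal subgraph of the causal network that forces the outcome step by step, and the causal history as the set of all slices. They study the complexity of recognizing these objects, and leave open which useful explanations can be drawn from them.

**The problem.** A slice is useful only if it is short enough to read. Its length depends on the model, and one system has many models, so a long slice might only reflect a poor choice of variables. We therefore ask about the best possible model. *If every outcome of a system has a short reason, is there a model in which every outcome has a short causal explanation?*

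**Contributions.** We show that the answer is no, and we determine the worst case up to a logarithmic factor. We consider acyclic models in which the context enters only through the inputs. A model is *$\ell$-simple* if each of its equations has a circuit of size $\ell$. Some such bound is needed, since a single equation could otherwise hide the whole system. The number of variables and the shape of the network are unrestricted.

(a) *Length.* If every outcome has a reason of size $k$, some model with constant-size equations has slices of size $O(k^2)$. For every constant $c$, we give functions on $n$ inputs for which every $n^c$-simple model needs slices of size $\Omega(n)=\Omega(k^2/\log k)$ (Corollary 15).

(b) *Relevance.* Consider a random list of $N$ rules on $r=\Theta(\log N)$ inputs, where the outcome is 1 if some rule fires. Suppose that an $\ell$-simple model explains each outcome 1 with $s_1$ variables, citing only relevant inputs, and each outcome 0 with $s_0$ variables. Then $\ell s_0s_1>N^{1-\varepsilon}$, for a distribution of rules that depends on $\varepsilon$ (Corollary 16). The rule list itself nearly meets this bound. The bound is exponential in $r$, although $2r+1$ variables suffice if irrelevant inputs may be cited.

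(c) *Approximate models.* For the functions in (a) there is a distribution of contexts on which no $n^c$-simple model gives the correct outcome, with an explanation of size $o(n/\log n)$, with probability above $1/2+o(1)$ (Theorem 17).

The main difficulty is that a model can be large enough to memorize the function, so counting models proves nothing. However, if explanations are short, then few variables occur in many of them. These variables form a small *skeleton*, and skeletons can be counted. One skeleton must serve many different rule lists. We glue together two models that share a skeleton, and obtain a model in which the outcome is both 0 and 1.

**Closely related work.** Lower bounds for monotone and hazard-free circuits concern the size of the whole network [Ikenmeyer *et al.*, 2019]. Hardness results for explanations concern finding a short one in a given model [Adolfi *et al.*, 2025]. Our bounds say that no model in the class has short explanations. The probabilistic part of the proof adapts an idea from lower bounds for data-dependent hashing [Andoni and Razenshteyn, 2016]. Section 4 gives the details, and derives a lower bound for communication protocols with equality.

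## 2 Desiderata for a short explanation

Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant, with $n\ge2$. A *reason* for the value $f(x)$ is a set of inputs such that every $x'$ that agrees with $x$ on this set has $f(x')=f(x)$. Let $C_b(f)$ be the least number such that every $x$ with $f(x)=b$ has a reason of at most that size. This is the certificate complexity of query theory. Four examples show what a modeler can achieve.

**Example 1** (One large equation)**.** In the model $O\leftarrow f(X_1,\dots,X_n)$, the slices correspond to the minimal reasons. They are short, but their single step is as hard to understand as the original system. We want each equation to be much simpler than the system.

**Example 2** (One model for each outcome)**.** Write $f$ as the disjunction of its minimal reasons for the outcome 1 that have size at most $C_1(f)$. There are at most $(2n+1)^{C_1(f)}$ terms. Implement the disjunction and the terms by balanced binary trees. Each outcome 1 then has a slice of size $O(C_1(f)\log n)$, consisting of one term and its path to the output. A slice for the outcome 0 must account for every term.

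The dual construction favors the outcome 0. We want a single model that serves both outcomes.

**Example 3** (Reading the inputs in order)**.** Every $f$ has a decision tree of depth at most $C_0(f)C_1(f)$ [Blum and Impagliazzo, 1987; Buhrman and de Wolf, 2002]. Give each leaf a constant variable. Give each inner node a variable $V\leftarrow$ if $X_i$ then $V_1$ else $V_0$, where $X_i$ is the input queried there and $V_1,V_0$ belong to its children. The path taken, with the inputs queried on it, forces the outcome. Hence every context has a slice with at most
$$2\min\{n,\;C_0(f)C_1(f)\}+1$$
vertices.

**Example 4** (Causes acting in parallel)**.** Let $f$ be a conjunction of $\sqrt n$ disjunctions, each on its own $\sqrt n$ inputs. Every decision tree for $f$ has depth $n$. Yet the formula itself, implemented by balanced binary trees, always has a slice of size $O(\sqrt n\log n)$. Thus the standard worst case for decision trees has short causal explanations.

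**Preemption.** The model of Example 3 cites events that did nothing to produce the outcome. If $f=X_1\vee X_2$ and $X_1$ is read first, then the slice in the context $(0,1)$ contains $X_1=0$, because $X_1=1$ would have preempted $X_2$. Call an input *relevant* in a context if it belongs to a minimal reason. This is the NESS test applied to the inputs. Call an input with value 0 an *absence*. If $f$ is monotone and the outcome is 1, no absence is relevant.

**Summary.** We would like one model with simple equations, whose explanations are about as short as reasons and cite only relevant inputs. The next section shows that this is impossible in general, even without the last requirement.

## 3 The length of explanations

### 3.1 Model

A *model* is a finite acyclic system of structural equations. It has Boolean exogenous variables $U_1,\dots,U_n$, *inputs* $X_i\leftarrow U_i$, and a Boolean *outcome variable* $O$. All other equations mention only endogenous variables, called the *parents* of the variable being defined. A context is a vector $x\in\{0,1\}^n$ of exogenous values. We have a model *of* $f$ if $O=f(x)$ in every context $x$. Section 3.5 treats additional exogenous variables.

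**Definition 5** (Simple model)**.** A model is *$\ell$-simple* if every variable ranges over the bit strings of some fixed positive length, and every non-input equation is computed by a Boolean circuit with at most $\ell$ gates of fan-in at most two. Constant gates are allowed. Every bit of a parent and every output bit counts as a gate.

We recall the definition of Datta *et al.* [2016]. A *causal slice* of $O=b$ is a minimal subgraph of the causal network with two properties. It contains $O$, whose actual value is $b$. Also, the equation of each of its vertices becomes constant once the context is fixed and the in-neighbors of that vertex in the subgraph are given their actual values.

Our lower bounds hold for a more permissive notion.

**Definition 6** (Explanation)**.** A set $G$ of endogenous variables is an *explanation* of $O=b$ in context $x$ if $O=b$ holds in every assignment to the endogenous variables that satisfies the equations of the members of $G$. Here the equation of an input $X_i$ reads $X_i=x_i$. The *size* of the explanation is $|G|$. It *cites* the inputs that it contains.

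Equivalently, no intervention outside $G$ can change the outcome. The cited inputs form a reason for the value of the function that the model computes.

**Lemma 7.** The vertex set of a causal slice is an explanation.

*Proof.* Take an assignment that satisfies the equations of the vertices. By induction along a topological order, each vertex has its actual value. In particular $O=b$. □

### 3.2 Gluing two models

An explanation remains valid in any model that contains its equations. This lets us compare explanations from different models.

**Definition 8** (Skeleton)**.** A *skeleton* $\Sigma$ is a finite, linearly ordered set of variables with ranges, divided into *closed* and *open* variables. The inputs and $O$ belong to $\Sigma$ and are closed. Each closed variable has an equation whose parents are earlier members of $\Sigma$. Open variables have no equations.

A *completion* of $\Sigma$ is a model with the same inputs and outcome variable that contains the variables of $\Sigma$, with the given ranges and equations, and that has a topological order extending the order of $\Sigma$.

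**Lemma 9** (Gluing)**.** Let $M_1,M_0$ be completions of $\Sigma$. Let $G_1$ explain $O=1$ in $M_1$ in context $x$, and let $G_0$ explain $O=0$ in $M_0$ in context $y$. If $x$ and $y$ agree on the inputs cited by $G_1$, then $G_1$ and $G_0$ share an open variable.

*Proof.* Suppose that they do not. Rename variables so that $M_1$ and $M_0$ share only the variables of $\Sigma$, and form a model on the union of their variables. Closed variables, and variables outside $\Sigma$, keep their equations. An open variable takes its equation from $M_1$ if it lies in $G_1$, and from $M_0$ otherwise.

The two topological orders agree on $\Sigma$. We can merge them by interleaving the other variables in the gaps between members of $\Sigma$. So the new model is acyclic, and it has a solution in context $y$. This solution satisfies the equations that $G_1$ has in $M_1$ in context $x$, so $O=1$. It also satisfies the equations that $G_0$ has in $M_0$ in context $y$, so $O=0$. This is a contradiction. □

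### 3.3 Random rules

For $0<\delta<1/2$, let $\mu$ be the distribution on subsets of $[r]$ that includes each element independently with probability $\delta$. Let $\pi$ be the following distribution on pairs $(a,b)$ of *disjoint* subsets. Each element independently goes to $a$ with probability $\delta$, to $b$ with probability $\delta$, and to neither otherwise. Both marginals of $\pi$ equal $\mu$.

We need two facts of a standard kind. The first is a hypercontractive inequality in the sense of Ahlswede and Gács [1976], which we prove by the usual entropy method. We write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms.

**Lemma 10.** For every $\eta\in(0,1)$ there is $\delta\in(0,1/4)$ such that, for all $r$ and all functions $\alpha,\beta$ from subsets of $[r]$ to $[0,1]$,
$$\mathbb E_\pi[\alpha(a)\beta(b)]\le(\mathbb E_\mu\alpha\cdot\mathbb E_\mu\beta)^{1-\eta}.$$

*Proof.* Put $w=\eta/4$ and take $\delta\le we^{-1-1/w}$. We first show that every distribution $Q$ on disjoint pairs, with marginals $Q_a,Q_b$, satisfies
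$$D(Q_a\|\mu)+D(Q_b\|\mu)\le(1+\eta)D(Q\|\pi).\tag{1}$$

Suppose that $r=1$. Let $\phi(s,u)=s\ln(s/u)-s+u$. Relative entropy is the sum of $\phi$ over the outcomes. By Taylor's theorem and $\ln z\le z-1$,
$$\frac{(s-u)^2}{2\max\{s,u\}}\le\phi(s,u)\le\frac{(s-u)^2}{u}.$$
If $s\le w$, the left inequality gives $(s-\delta)^2\le2w\,\phi(s,\delta)$. If $w<s\le1$, the same bound follows from $\phi(s,\delta)\ge s(\ln(w/\delta)-1)\ge s/w$. Therefore, for all $s\in[0,1]$,
$$\phi(1-s,1-\delta)\le2(s-\delta)^2\le\eta\,\phi(s,\delta).$$
Let $Q$ put the single element in $a$ with probability $s$ and in $b$ with probability $s'$. The left side of (1) is at most $(1+\eta)(\phi(s,\delta)+\phi(s',\delta))$. The two terms in parentheses are among the three nonnegative terms of $D(Q\|\pi)$. This proves (1) for $r=1$.

For general $r$, apply this case to coordinate $h$, conditioned on the first $h-1$ coordinates of both sets. Take expectations and sum over $h$. By the chain rule, the right sides sum to $(1+\eta)D(Q\|\pi)$. By convexity, a term on the left can only decrease when we drop the conditioning on the other set. The chain rule for $Q_a$ and $Q_b$ now gives (1).

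Let $z=\mathbb E_\pi[\alpha\beta]$. We may assume that $z>0$. Put $Q=\pi\alpha\beta/z$ and $L=\mathbb E_Q\ln(\alpha\beta)\le0$, so that $D(Q\|\pi)=L-\ln z$. Jensen's inequality gives $D(Q_a\|\mu)\ge\mathbb E_Q\ln\alpha-\ln\mathbb E_\mu\alpha$, and likewise for $\beta$. By (1),
$$L-\ln(\mathbb E_\mu\alpha\cdot\mathbb E_\mu\beta)\le(1+\eta)(L-\ln z)\le L-(1+\eta)\ln z.$$
Hence $z\le(\mathbb E_\mu\alpha\cdot\mathbb E_\mu\beta)^{1/(1+\eta)}$. The lemma follows because $1/(1+\eta)\ge1-\eta$. □

The second fact says that a moderately likely event reveals little about a typical member of a large sample.

**Lemma 11.** Let $a_1,\dots,a_N$ be independent with law $\mu$, and let $E$ be an event determined by them with $\Pr[E]\ge e^{-2\tau^2N}$. Let $j\in[N]$ be uniform and independent. Given $E$, the law of $a_j$ is within total variation distance $\tau$ of $\mu$.

*Proof.* The conditioned sample has relative entropy $\ln(1/\Pr[E])\le2\tau^2N$ with respect to $\mu^N$. By the chain rule and convexity, the conditioned law of $a_j$ has relative entropy at most $2\tau^2$ with respect to $\mu$. Apply Pinsker's inequality. □

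Fix $\varepsilon\in(0,1)$, and take $\delta$ from Lemma 10 with $\eta=\varepsilon/4$. For an integer $N$, put
$$r=\lceil3\delta^{-2}\ln N\rceil,\qquad\tau=N^{-\varepsilon/5}.$$
From now on $N$ is sufficiently large in terms of $\varepsilon$. For $a,b\subseteq[r]$, let $x^a$ be the context whose ones are exactly $a$, and let $y^b$ be the context whose zeros are exactly $b$. The next theorem is the core of the paper.

**Theorem 12.** Draw $a_1,\dots,a_N,b_1,\dots,b_N$ independently from $\mu$. With probability at least $1-2/N$, both of the following hold.

1. Every $a_j$ intersects every $b_k$.
2. Let $\ell,s_0,s_1$ be positive integers with $\ell s_0s_1\le N^{1-\varepsilon}$, let $d\in\{0,\dots,r\}$, and let $M$ be any $\ell$-simple model with $r$ inputs. Let $p$ be the fraction of $j$ for which $O=1$ has an explanation in context $x^{a_j}$ of size at most $s_1$ that cites at most $d$ absences. Let $q$ be the fraction of $k$ for which $O=0$ has no explanation in context $y^{b_k}$ of size at most $s_0$. Then
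$$\delta^dp\le q+3\tau.\tag{2}$$

*Proof.* Part 1 fails with probability at most $N^2(1-\delta^2)^r\le1/N$. For part 2, write
$$\theta=\frac{N^{-\varepsilon/2}}{s_0s_1}.$$

*Step 1: extracting a skeleton.* Given the sample and $M$, choose an explanation of the stated kind for each of the $pN$ indices $j$ and each of the $(1-q)N$ indices $k$ that have one. Call these explanations positive and negative.

Declare a variable closed if it is an input, or is $O$, or lies in more than $\theta s_1N$ positive explanations, or lies in more than $\theta s_0N$ negative explanations. Declare the remaining parents of closed variables open. With the order induced by a topological order of $M$, these variables form a skeleton of which $M$ is a completion.

The number $H$ of closed variables is at most $2/\theta+r+1$. Hence
$$\ell H\le2N^{1-\varepsilon/2}+(r+1)N^{1-\varepsilon}\le3N^{1-\varepsilon/2}.$$
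Each closed variable has at most $\ell$ parents, and each range consists of strings of length at most $\ell$. We list the variables in order, with their roles, lengths, circuits and parents. In a fixed encoding this takes at most $KN^{1-\varepsilon/2}\ln N$ bits, for an absolute constant $K$.

*Step 2: two events.* Call a tuple $(\Sigma,s_0,s_1,d,p,q)$ *admissible* if $\Sigma$ has a description of that length, $s_0s_1\le N^{1-\varepsilon}$, $0\le d\le r$, and $p,q\in[0,1]$ are multiples of $1/N$. There are $\exp(O(N^{1-\varepsilon/2}\ln N))$ admissible tuples. For each of them define two events.

- $E_1$: some completion of $\Sigma$ has explanations of $O=1$ in the contexts $x^{a_j}$ for $pN$ indices $j$. Each has size at most $s_1$ and cites at most $d$ absences. No open variable lies in more than $\theta s_1N$ of them.
- $E_0$: some completion of $\Sigma$ has explanations of $O=0$ in the contexts $y^{b_k}$ for $(1-q)N$ indices $k$. Each has size at most $s_0$. No open variable lies in more than $\theta s_0N$ of them.

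The event $E_1$ depends only on the sets $a_j$, and $E_0$ only on the sets $b_k$. By Step 1, if part 2 fails, then both events occur for some admissible tuple that violates (2).

*Step 3: if both events have probability at least $e^{-2\tau^2N}$, then the tuple satisfies (2).* For every sample in $E_1$, fix a completion and explanations that witness the event. Draw a sample conditioned on $E_1$ and a uniform index $j$. By Lemma 11, we can couple this experiment with a set $a$ of law $\mu$ so that $a=a_j$ with probability at least $1-\tau$.

If $a=a_j$ and the index $j$ has a chosen explanation, let $G_1$ be that explanation, taken together with its completion. Otherwise leave $G_1$ undefined. Then $G_1$ is defined with probability at least $p-\tau$, and when defined it explains $O=1$ in context $x^a$. For an open variable $V$, put $u_V=\Pr[V\in G_1]$. Then
$$u_V\le\theta s_1,\qquad\sum_Vu_V\le s_1.$$

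In the same way, $E_0$ gives a pair $(b,G_0)$ in which $b$ has law $\mu$. Here $G_0$ is undefined with probability at most $q+\tau$, and otherwise explains $O=0$ in context $y^b$. The numbers $v_V=\Pr[V\in G_0]$ satisfy $v_V\le\theta s_0$ and $\sum_Vv_V\le s_0$.

Now draw $(a,b)$ from $\pi$. Independently given this pair, draw $G_1$ from its conditional law given $a$, and $G_0$ from its conditional law given $b$. The laws of $(a,G_1)$ and $(b,G_0)$ are unchanged. Let $F$ be the event that both explanations are defined and that $b$ contains every absence cited by $G_1$.

Given $a$ and $G_1$, each element outside $a$ lies in $b$ independently with probability $\delta/(1-\delta)\ge\delta$. Therefore
$$\Pr[F]\ge\delta^d(p-\tau)-(q+\tau)\ge\delta^dp-q-2\tau.\tag{3}$$

On $F$, the contexts $x^a$ and $y^b$ agree on the inputs cited by $G_1$: the cited ones lie in $a$ and hence outside $b$, and the cited zeros lie in $b$. By Lemma 9, $G_1$ and $G_0$ share an open variable. For each open $V$, apply Lemma 10 to $\alpha(a)=\Pr[V\in G_1\mid a]$ and $\beta(b)=\Pr[V\in G_0\mid b]$. With the Cauchy–Schwarz inequality, this gives
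$$
\begin{aligned}
\Pr[F]&\le\sum_V(u_Vv_V)^{1-\eta}\le(\theta^2s_0s_1)^{1/2-\eta}\sum_V\sqrt{u_Vv_V}\\
&\le(\theta^2s_0s_1)^{1/2-\eta}\sqrt{s_0s_1}=N^{-\varepsilon/2}(N^\varepsilon s_0s_1)^\eta\le N^{-\varepsilon/4}\le\tau.
\end{aligned}
$$
Together with (3), this proves (2).

*Step 4: the union bound.* By Step 3, for a tuple that violates (2), both events occur with probability less than $e^{-2\tau^2N}=\exp(-2N^{1-2\varepsilon/5})$. Since $1-2\varepsilon/5>1-\varepsilon/2$, the sum over all admissible tuples is at most $1/N$. □

### 3.4 Lower bounds

Fix a sample that satisfies Theorem 12. Regard the sets $a_j$ as rules, and define
$$g(z)=\bigvee_{j=1}^N\ \bigwedge_{h\in a_j}z_h.$$
Then $g(x^{a_j})=1$ for all $j$, and $g(y^{b_k})=0$ for all $k$.

For positive integers $t,m$, we place $g$ between the two layers of Example 4:
$$f_{t,m}(x)=\bigwedge_{i=1}^t g\Big(\bigvee_{e=1}^m x_{i,1,e},\ \dots,\ \bigvee_{e=1}^m x_{i,r,e}\Big).$$
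This monotone function has $n=trm$ inputs, in $t$ groups, and a formula with at most $Nn$ leaves. Moreover,
$$C_1(f_{t,m})\le tr,\qquad C_0(f_{t,m})\le rm.$$
For the outcome 1, take a rule that fires in each group and one true input for each of its elements. For the outcome 0, take all the inputs of one group in which no rule fires.

For $J\in[N]^t$ and $R\in[m]^{t\times r}$, let $x(J,R)$ be the context in which $x_{i,h,e}=1$ exactly when $h\in a_{J_i}$ and $e=R_{i,h}$. Its outcome is 1.

Let $M$ be an $\ell$-simple model on these $n$ inputs, and let $\omega=(i,R,(J_{i'})_{i'\ne i})$. The *restriction* $M_\omega$ keeps the $r$ variables $X_{i,h,R_{i,h}}$ as inputs. It turns every other input into a variable with a constant equation, equal to its value in $x(J,R)$. These values do not depend on $J_i$. The model $M_\omega$ is $\ell$-simple. Each of its contexts corresponds to a context of $M$ with the same explanations, and $x^{a_{J_i}}$ corresponds to $x(J,R)$.

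**Lemma 13.** To each context $x$ of the form $x(J,R)$, assign a set $G_x$ of variables that contains at most $A$ absences. Choose $i,J,R$ uniformly and independently. The expected number of absences in $G_{x(J,R)}$ that remain inputs of $M_\omega$ is at most $A/(tm)$.

*Proof.* Condition on $J$ and on all $R_{i',h}$ with $h\in a_{J_{i'}}$. This fixes $x$ and $G_x$. An absence $X_{i',h,e}$ remains an input only if $i=i'$ and $R_{i',h}=e$. If $h\in a_{J_{i'}}$, this is impossible, because the input selected by $R_{i',h}$ has value 1. Otherwise it has probability $1/(tm)$. □

**Theorem 14** (Main theorem)**.** Let $\gamma=\varepsilon\delta^2/(80\ln(1/\delta))$. Let $M$ be an $\ell$-simple model of $f_{t,m}$, and let $s_0,s_1$ be positive integers with $\ell s_0s_1\le N^{1-\varepsilon}$. Then at least one of the following holds.

1. In some context with outcome 0, every explanation has size greater than $s_0$.
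2. In some context with outcome 1, every explanation of size at most $s_1$ cites more than $\gamma n$ absences.

*Proof.* Suppose that neither holds. For each context $x=x(J,R)$, choose an explanation $G_x$ of size at most $s_1$ with at most $\gamma n$ absences. By Lemma 13, the expected number of these absences that remain inputs is at most $\gamma n/(tm)=\gamma r$. Fix $\omega$ so that the expectation over $J_i$ alone is at most $\gamma r$.

Apply Theorem 12 to $M_\omega$ with $d=\lfloor2\gamma r\rfloor$. Markov's inequality gives $p\ge1/2$. Each $y^{b_k}$ corresponds to a context of $M$ in which no rule fires in group $i$. That context has outcome 0, so $q=0$. Since $r\le4\delta^{-2}\ln N$, we have $\delta^d\ge\delta^{2\gamma r}\ge N^{-\varepsilon/10}$. Thus (2) gives
$$\tfrac12N^{-\varepsilon/10}\le3N^{-\varepsilon/5},$$
which is false for large $N$. □

Our first consequence is that the bound of Example 3 is optimal up to a logarithmic factor.

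**Corollary 15** (Length)**.** Fix an integer $c\ge1$. For infinitely many $n$ there is a monotone function $f$ on $n$ inputs, with a formula of polynomial size and with $C_0(f),C_1(f)=O(\sqrt{n\log n})$, such that the following holds. Every $n^c$-simple model of $f$ has a context in which every explanation, and hence every causal slice, has size $\Omega(n)$.

*Proof.* Take $\varepsilon=1/2$, $m=t$ and $N=t^{18c}$, with $t$ large. Then $r=\Theta(\log t)$ and $n=t^2r\le t^3$. Every context has a reason of size at most $tr=\sqrt{nr}$. Apply Theorem 14 with $\ell=s_0=s_1=n^c$, which is allowed because $n^{3c}\le N^{1/2}$. In either alternative, all explanations in some context have size greater than $\gamma n$. Lemma 7 gives the claim about slices. □

Our second consequence is that relevance has an exponential price.

**Corollary 16** (Relevance)**.** Suppose that an $\ell$-simple model of $g$ explains every outcome 0 with at most $s_0$ variables, and every outcome 1 with at most $s_1$ variables while citing only relevant inputs. Then
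$$\ell s_0s_1>N^{1-\varepsilon}=2^{\Omega(r)}.$$

*Proof.* We have $g=f_{1,1}$. No absence is relevant to the outcome 1, so both alternatives of Theorem 14 fail. □

The rule list for $g$, implemented by balanced binary trees, has $\ell=O(1)$, $s_1=O(\log N)$ and $s_0=O(N\log N)$. So the exponent of $N$ is optimal up to $\varepsilon$. If a model with constant-size equations explains positive outcomes as briefly and relevantly as the list does, then some negative outcome needs $N^{1-\varepsilon-o(1)}$ variables.

One might hope to shorten explanations by giving up some accuracy. Define a distribution $\mathcal D$ on contexts as follows. Choose $i,J,R$ and $k\in[N]$ uniformly. With probability $1/2$, output $x(J,R)$. Otherwise, output the context that corresponds to $y^{b_k}$ under the restriction $\omega$. The two outcomes of $f_{t,m}$ are equally likely, so a constant model is right half of the time.

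**Theorem 17** (Approximate models)**.** Let $M$ be any $\ell$-simple model on the inputs of $f_{t,m}$, and let $s$ be a positive integer with $\ell s^2\le N^{1-\varepsilon}$. For $x$ drawn from $\mathcal D$, the probability that $M$ has an explanation of $O=f_{t,m}(x)$ of size at most $s$ is at most
$$\frac12+\frac{sr}{2n}+\frac{3\tau}2.$$

*Proof.* Let $P_1$ and $P_0$ be this probability conditioned on the two outcomes. In each context $x=x(J,R)$ that has such an explanation, choose one as $G_x$. In the others put $G_x=\emptyset$.

Let $p_\omega,q_\omega$ be the fractions in Theorem 12 for $M_\omega$, with $d=0$ and $s_0=s_1=s$. By Lemma 13, some absence in $G_x$ remains an input with probability at most $s/(tm)$. Hence $\mathbb Ep_\omega\ge P_1-s/(tm)$. Also $\mathbb Eq_\omega=1-P_0$. Averaging (2) gives $P_1+P_0\le1+s/(tm)+3\tau$. Divide by two and use $tm=n/r$. □

With the parameters of Corollary 15, this bound is $1/2+o(1)$ whenever $\ell\le n^c$ and $s=o(n/\log n)$.

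**Remark 18** (Explicitness)**.** The function $g$ is easy to sample, but we do not give an explicit one. In a circuit for $g$, all the gates together with a minimal reason form an explanation. So any $g$ that satisfies Corollary 16 needs circuits of size $2^{\Omega(r)}$. An explicit example would therefore give an exponential circuit lower bound.

### 3.5 Handling preemption

Preemption is usually treated as a difficulty for definitions of cause. For the length of explanations it is a resource. The model of Example 3 gives $g$ slices with at most $2r+1$ vertices. Models in which no event can inhibit another do exponentially worse.

**Corollary 19.** Every model of $g$ with Boolean variables and monotone equations of bounded fan-in has a context in which all causal slices have $2^{\Omega(r)}$ vertices.

*Proof.* Take a slice of $O=1$ and delete its vertices of value 0. By monotonicity, every remaining vertex is still forced to 1. By minimality, nothing was deleted. So slices of $O=1$ cite no absences. Apply Lemma 7 and Theorem 14 with $t=m=1$ and $s_0=s_1=\lfloor(N^{1-\varepsilon}/\ell)^{1/2}\rfloor$. □

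Datta *et al.* represent preemption by additional exogenous switches, which the equations may read. Fixing the switches gives a model in our sense, so Theorem 14 applies to every setting under which the model computes the function. By averaging, Theorem 17 also holds when the switches are random and independent of the inputs.

The bounds do not cover switches that are set as a function of the inputs. A switch that holds $f(x)$ can choose between the two models of Example 2. In that case the context already contains the outcome that was to be explained.

## 4 Relationship with other approaches

**Covering laws.** On the account of Hempel and Oppenheim [1948], an explanation deduces an event from laws and particular facts. Take as laws all the implications from a minimal reason to its outcome. Every outcome $b$ then follows from one law and at most $C_b(f)$ facts, all of them relevant.

Definition 6 also asks only for a deduction. The difference is that its laws must be equations of one acyclic causal model, which is what Lemma 9 uses. Our results thus measure what causal organization can cost an explanation. They concern complete explanations only. Lewis [1986] also counts partial information about a causal history as explanatory.

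**Reasons and sufficient subnetworks.** Beckers [2022] compares several notions of causal sufficiency and their use in explanation. Adolfi *et al.* [2025] prove hardness results for finding small sufficient circuits in a given neural network. Our bounds concern existence, and they allow the network to be replaced. They apply when the subnetwork must suffice for all values of the omitted variables. They do not address sufficiency under one fixed ablation.

**Hazards and formulas.** In a Boolean model, a set of inputs supports a slice exactly when three-valued evaluation from those inputs determines the output. A reason that supports no slice is a hazard. Ikenmeyer *et al.* [2019] show that removing hazards can require exponentially many gates. Total size says little about slices, since Example 3 has slices of size $O(s)$ in a network of size up to $2^{O(s)}$.

For AND/OR *formulas*, a nearly quadratic gap between reasons and slices can be deduced from earlier work. Slices of size $s$ yield a quantum algorithm with $O(s)$ queries through the connectivity algorithm of Jeffery and Kimmel [2017], and quantum query complexity can be nearly quadratic in certificate complexity [Aaronson *et al.*, 2016]. That argument uses the tree shape of a formula. We know of no earlier bound of this kind for networks with shared intermediate causes.

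**Hashing.** Motwani *et al.* [2007] bound locality-sensitive hashing by showing that correlated points rarely fall into the same small set. Andoni and Razenshteyn [2016] extend such bounds to hash functions that depend on a random data set but have short descriptions. Steps 3 and 4 of Theorem 12 follow this pattern. In our setting the model has no short description. The skeleton supplies one, and the gluing lemma makes its open variables act as hash buckets. Open variables also resemble the local oracles of Krajíček [2018].

**Protocols with equality.** Folwarczný [2023] studies the following protocols for a monotone function $g$. A rooted acyclic graph has out-degree at most two. At each node $v$, every $x\in g^{-1}(1)$ has a label $\alpha_v(x)$ and every $y\in g^{-1}(0)$ has a label $\beta_v(y)$. The node is *feasible* for $(x,y)$ if the two labels are equal. The root is always feasible, and a feasible inner node has a feasible child. Each sink names an index $h$ such that feasibility implies $x_h=1$ and $y_h=0$.

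The labels are arbitrary functions, so counting these protocols gives no lower bound. We are not aware of an earlier superpolynomial bound for any function.

**Corollary 20.** Every protocol with equality for the function $g$ of Section 3.4 has $2^{\Omega(r)}$ nodes.

*Proof.* A *block* at $v$ is a nonempty rectangle $A\times B=\alpha_v^{-1}(c)\times\beta_v^{-1}(c)$. The root has a single block. We claim that a block at an inner node is covered by at most four blocks of its children.

Give each member of $A$ and of $B$ the pair of its labels at the two children, repeating the child if there is only one. Every pair from $A$ shares a coordinate with every pair from $B$. If $A$ has just one pair, two blocks suffice. If two pairs from $A$ differ in both coordinates, every pair from $B$ takes one coordinate from each, and four blocks suffice. Otherwise, two pairs from $A$ differ in exactly one coordinate. Every pair from $A$ or $B$ then shares their common coordinate, and one block suffices.

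Introduce a Boolean variable for each block, with the root block as $O$. A block at a sink copies the input that the sink names. For an inner block $A\times B$, the equation is the disjunction, over $x\in A$, of the conjunction of the covering blocks whose first side contains $x$. It has at most four parents, so the model is $O(1)$-simple.

For $x\in g^{-1}(1)$, take the blocks whose first side contains $x$, together with the inputs copied by those at sinks. These inputs have value 1. By induction, the equations force all these blocks to 1. For $y\in g^{-1}(0)$, the corresponding blocks are all forced to 0, because each conjunction includes a block that contains both its $x$ and $y$.

A protocol with $S$ nodes therefore gives a model of $g$ with explanations of size at most $2S$, and those for the outcome 1 cite no absences. Theorem 14 gives $S^2=\Omega(N^{1-\varepsilon})$. □

Such a bound for a suitable explicit function would give lower bounds for resolution with parities [Folwarczný, 2023]. Corollary 20 has no such consequence, because $g$ is random.

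## 5 Conclusion and future work

Short reasons do not guarantee short causal explanations. Among acyclic models with simple equations, the best choice of variables can leave a nearly quadratic gap, and the gap is never more than quadratic. If explanations must cite only relevant inputs, the gap can be exponential.

Three questions remain. The first is whether the logarithmic factor between Example 3 and Corollary 15 can be removed. The second is whether an explicit function has comparably long causal slices, since Remark 18 is an obstacle only for the more permissive Definition 6. The third is which natural classes of systems, beyond formulas like that of Example 4, have models whose slices are nearly as short as their reasons.
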